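# A TIGHT INSERTION-GAP LOWER BOUND FOR CAPACITY-CONSTRAINED α-FAIR MULTI-AGENT BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known instance-dependent regret bound for capacity-constrained α-fair bandits adds up the inverse insertion gaps of the agent–arm pairs. We determine how far below such a sum the optimal regret can lie, for independent Bernoulli rewards, a unique optimal matching, and $T\to\infty$. Let $H$ be the variance-weighted sum of inverse insertion gaps over the pairs whose gap is below an explicit threshold. On every instance, every uniformly good policy has regret $\Omega((H/\rho)\log T)$, where
$$\rho=1+\min\{\sqrt S,\ (\kappa MS)^{1/5}\}.$$
Here $M$ counts agents, $S$ counts the arms that the optimum fills, and $\kappa$ is the largest ratio between the variances in $H$. For all $M\ge S\ge 8$ and the full range of $\kappa$, we construct instances on which a centralized policy attains this bound up to a constant. Thus, for $M\times M$ matchings with comparable variances, the largest possible saving over $H$ is $\Theta(M^{2/5})$. The construction also shows that deleting one suboptimal pair in advance can multiply the optimal regret by $\Omega(\rho)$. On a variant, optimism with a KL confidence ball of radius $O(\log T)$ loses a factor $\Omega(\rho/\sqrt{\log M})$.

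## 1 INTRODUCTION

In a capacity-constrained multi-agent bandit, a learner repeatedly assigns $M$ agents to $N$ arms of limited capacity and observes each agent's reward. Anonymous (2026) studies this model under a weighted α-fair objective. Its decentralized algorithm is built on the *insertion gap* $\Delta_e$ of an agent–arm pair $e$, the welfare lost when $e$ is forced into the matching. Apart from a screening term, its regret (Theorem 3 there) is
$$\widetilde O\Big((\mu^*_{\min})^{1-2\alpha}\sum_{e\notin p^*}\frac1{\Delta_e}\Big),\tag{1}$$
where $p^*$ is the optimal matching and $\mu^*_{\min}$ is its smallest mean. The hidden constants depend on α and the weights.

This guarantee leaves two questions. *First*, is the **sum of inverse gaps necessary** on a given instance? The lower bound in that paper concerns the worst case over one family and does not address (1). *Second*, does **safe elimination have a cost**? Both of its algorithms delete pairs that are certified to lie outside $p^*$. Deletion preserves the optimum, but it also removes ways to explore.

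In this paper, we answer both questions asymptotically, for independent Bernoulli rewards and a unique optimal matching. We first sharpen (1) by giving each pair its own variance $\sigma_e^2$. This yields $H=\sum_e\sigma_e^2/\Delta_e$, summed over the pairs with small gaps. We then compare $H$ with the optimal coefficient $V$ of $\log T$ in the regret.

**Core Challenge: one exchange can explore many pairs.** The sum $H$ charges each pair for its own forced insertion. Under capacity constraints, however, a single sacrifice by one agent can let a long chain of other agents move at no loss. All of them then explore at once. A lower bound for every instance must limit this sharing over all exchange cycles and all scales of gaps. We do so by splitting the pairs according to their local density in a roundtrip metric. Sparse regions contain many disjoint short cycles, and each must be paid for. Dense regions are few, which limits how much a long cycle can save.

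**Contributions.**

- **A lower bound on every instance.** For all $\alpha\ge0$, weights and capacities, $V\ge H/(424\rho)$ (Theorem 1). Conversely, $V\le 3H+B$, where $B$ stays bounded as gaps shrink with the means bounded away from 0 and 1.
- **A matching construction.** For $M\ge N\ge8$, equal weights and balanced capacities summing to $M$, there are instances with $V=O(H/\rho)$ throughout the range of $\kappa$ (Theorem 2). For $M=N$, the worst ratio $H/V$ grows from order $M^{2/5}$ to order $M^{1/2}$ as the variances spread out, as they do in the non-Lipschitz regime.
- **The price of elimination and optimism.** On these instances, deleting one suboptimal pair in advance multiplies $V$ by $\Omega(\rho)$. Up to the additive term $B$, no safe deletion costs more than a factor $O(\rho)$. On a variant, every uniformly good policy that is optimistic within a KL ball of radius $\beta\log T$ loses a factor $\Omega(\rho/\sqrt{\beta\log M})$ (Theorem 3).

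**Related Works.** Sums of inverse per-edge gaps are the standard upper bounds for combinatorial semi-bandits (Kveton et al., 2015; Degenne & Perchet, 2016). Our variance weights follow the Gini-weighted smoothness of Merlis & Mannor (2019). Such bounds are shown to be tight on specially constructed instances (Kveton et al., 2015; Merlis & Mannor, 2020). For matroids, a per-edge formula is optimal on every instance (Talebi & Proutiere, 2016).

In general, $V$ is the value of a semi-infinite program (Graves & Lai, 1997). Combes et al. (2015) specializes it to semi-bandits, notes that its scaling with the dimensions is unclear, and bounds it below using actions with disjoint suboptimal parts. Our treatment of sparse regions adapts that packing idea. Cuvelier et al. (2021) gives algorithms for the Gaussian program, whose constraints are the Gaussian form of our Lemma 3. Neither work determines the worst-case ratio between $V$ and the gap sum.

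Lattimore & Szepesvári (2017) shows that optimism can fail by ignoring informative suboptimal actions. The closest result to our construction is that of Wagenmaker et al. (2021), which gives a semi-bandit action set on which optimism loses the square root of the dimension. We borrow the idea of a costly but informative action. Our action set, however, consists of all matchings, and Theorem 1 shows that this structure forces a different exponent. Wen et al. (2025) gives elimination algorithms that are near-optimal in terms of the smallest gap, whereas we compare with the optimum of each instance. The exchange graph below is a version of the one in Anonymous (2026), and the roundtrip metric comes from Cowen & Wagner (2004).

## 2 PROBLEM FORMULATION

**Matchings and Rewards.** There are $M$ agents and $N\ge2$ arms, with integer capacities $C_n\ge1$ and $\sum_nC_n\ge M$. An *edge* is an agent–arm pair $e=(m,n)$. A matching is a set of edges with one edge per agent and at most $C_n$ edges at arm $n$. In round $t$, the learner plays a matching $p^t$ and observes an independent Bernoulli reward of mean $\mu_e\in(0,1)$ for each $e\in p^t$.

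**Utility and Regret.** Fix $\alpha\ge0$ and positive weights $w_m$ summing to one. Let $U_\alpha(a)=a^{1-\alpha}/(1-\alpha)$, with $U_1=\log$. For $e=(m,n)$, put $v_e(a)=w_mU_\alpha(a)$. The objective is $F_\alpha(p,\mu)=\sum_{e\in p}v_e(\mu_e)$. An *instance* is a mean matrix with a unique optimal matching $p^*$. Write
$$\Delta(p)=F_\alpha(p^*,\mu)-F_\alpha(p,\mu),\qquad G_{\max}=\max_p\Delta(p),\qquad R(T)=\sum_{t\le T}\Delta(p^t).$$
Policies may know $T$. A policy is *uniformly good* if $\mathbb E[R(T)]=o(T^a)$ on every instance, for every $a>0$ (Lai & Robbins, 1985).

**The Insertion-Gap Sum.** For $e\notin p^*$, let $\Delta_e=\min_{p\ni e}\Delta(p)$. For every edge $e=(m,n)$ and $a\in(0,1)$, define
$$\sigma_e^2(a)=w_m^2a^{1-2\alpha}(1-a),\qquad \tau_e(a)=\frac{w_ma^{1-\alpha}(1-a)}{4\max\{1,\alpha\}}.$$
Put $\sigma_e^2=\sigma_e^2(\mu_e)$ and $\tau=\min_e\tau_e(\mu_e)$. Thus $\sigma_e^2$ is the reward variance in units of utility, and $\tau$ is a range on which the utilities are roughly linear. The set of *close* edges and their gap sum are
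$$\mathcal J=\{e\notin p^*:\Delta_e\le\tau\},\qquad H=\sum_{e\in\mathcal J}\frac{\sigma_e^2}{\Delta_e}.$$
The other edges contribute at most $MN/\tau$ to the sum in (1).

An arm is *full* if $p^*$ uses all its capacity, and *slack* otherwise. Let $S$ be the number of full arms. Let $\kappa=\max_{e,f\in\mathcal J}\sigma_e^2/\sigma_f^2$, with $\kappa=1$ if $\mathcal J$ is empty. Set
$$\rho=1+\min\{\sqrt S,(\kappa MS)^{1/5}\},\qquad B=3\Big(\frac1\tau+\frac{G_{\max}}{\tau^2}\Big)\sum_e\sigma_e^2 .$$

**The Optimal Regret Coefficient.** A *plan* assigns a rate $z_p\ge0$ to each matching $p\ne p^*$. It samples $e\notin p^*$ at rate $x_e=\sum_{p\ni e}z_p$, and $\operatorname{cost}(z)=\sum_pz_p\Delta(p)$. A matrix $\nu\in(0,1)^{M\times N}$ is *confusing* if it equals $\mu$ on $p^*$ and $F_\alpha(p,\nu)\ge F_\alpha(p^*,\nu)$ for some $p\neq p^*$. A plan is *sufficient* if
$$\sum_{e\notin p^*}x_e\operatorname{kl}(\mu_e,\nu_e)\ge1\quad\text{for every confusing }\nu,\tag{2}$$
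where kl is the Bernoulli relative entropy. Let $V$ be the infimum of the costs of sufficient plans.

Safe elimination leaves a retained edge set $\mathcal A\supseteq p^*$. We define $V_{\mathcal A}$ in the same way, for the problem whose only matchings are those contained in $\mathcal A$. The next proposition is the Graves–Lai characterization, proved for our model in Appendix A.

**Proposition 1.** *Let $N_p(T)$ count the plays of $p$. For a uniformly good policy, every finite limit point of $(\mathbb E[N_p(T)]/\log T)_{p\ne p^*}$ is a sufficient plan. Hence $\liminf_T\mathbb E[R(T)]/\log T\ge V$. Moreover, a single policy has $\mathbb E[R(T)]/\log T\to V$ on every instance. The same statements hold for the problem restricted to $\mathcal A$.*

## 3 LOWER BOUND ON EVERY INSTANCE: PACKING AND COVERING EXCHANGE CYCLES

We first turn (2) into a constraint on the cycles of a directed graph. We then bound the cost of any plan that obeys this constraint. The lemmas are proved in Appendix B.

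### 3.1 From Information to Cycle Constraints

**Lemma 1** (Cost of a utility gain). *Let $a\in(0,1)$ and $0\le g\le\tau_e(a)$.*

1. *Some $a'\in[a,3a/2]\cap(0,1)$ has $v_e(a')-v_e(a)\ge g$ and $\operatorname{kl}(a,a')\le4g^2/\sigma_e^2(a)$.*
2. *Every $a'\in(0,1)$ with $v_e(a')-v_e(a)\ge g$ has $\operatorname{kl}(a,a')\ge g^2/(3\sigma_e^2(a))$.*

**Exchange Graph.** The vertices are the arms. Let $e=(m,n)\notin p^*$, and let $e^*=(m,n^*)$ be the edge of agent $m$ in $p^*$. We identify $e$ with a *real arc* from $\operatorname{tail}(e)=n^*$ to $\operatorname{head}(e)=n$, of length
$$\ell_e=v_{e^*}(\mu_{e^*})-v_e(\mu_e).$$
Each slack arm also has a *dummy arc* of length zero to every other arm. For a function $f$ on arcs and a walk $W$, we write $f(W)$ for the sum along $W$, with multiplicity.

**Lemma 2** (Cycle decomposition). *Moving agents along the real arcs of a simple cycle $\gamma$ gives a matching with gap $\ell(\gamma)$. Conversely, for every matching $p$ there are simple cycles whose real arcs partition $p\setminus p^*$. Their lengths sum to $\Delta(p)$.*

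Hence all cycles have nonnegative length, and those with a real arc have positive length. Also, $\Delta_e$ is the length of a shortest simple cycle through $e$. We fix one such cycle $\gamma_e$.

Every arm has an arc to every other arm, because it holds an agent or is slack. So the shortest-walk distances $\vec d$ are finite, and the *roundtrip distance*
$$d(n,n')=\vec d(n,n')+\vec d(n',n)$$
is a pseudometric. Two arms on a cycle $\gamma$ are within distance $\ell(\gamma)$. Any two slack arms are at distance zero.

**Lemma 3** (Cycle constraint). *For a sufficient plan, put $y_e=\sigma_e^2/(4x_e)$ on $\mathcal J$ and $y_e=0$ on all other arcs. Then $y_e\le\Delta_e^2$ on $\mathcal J$, and $y(W)\le\ell(W)^2$ for every closed walk $W$.*

The next lemma is the main tool. Its bound depends only on the number of clusters, and not on the number of arcs or the range of their gaps.

**Lemma 4** (Few clusters limit sharing). *Let $y$ be as in Lemma 3. Suppose that $\mathcal D\subseteq\mathcal J$ is partitioned into $K$ classes, and that all $e,f$ in a common class satisfy*
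$$d(\operatorname{tail}(e),\operatorname{head}(f))\le13\max\{\Delta_e,\Delta_f\}.$$
*Then every simple cycle $\gamma$ satisfies*
$$\sum_{e\in\gamma\cap\mathcal D}\frac{y_e}{\Delta_e}\le105\sqrt K\,\ell(\gamma).$$

### 3.2 Regret Lower Bound and Upper Bound

**Theorem 1.** *For all $\alpha\ge0$, weights and capacities, every instance satisfies $V\ge H/(424\rho)$. Thus every uniformly good policy has*
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\ \ge\ \frac{1}{424\,\big(1+\min\{\sqrt S,(\kappa MS)^{1/5}\}\big)}\sum_{e\in\mathcal J}\frac{\sigma_e^2}{\Delta_e}.$$

*Proof.* Assume $\mathcal J\neq\varnothing$. Fix a sufficient plan $z$ and a parameter $D\ge0$.

**Step 1: Sparse and dense edges.** For $e\in\mathcal J$, let
$$\operatorname{Ball}(e)=\{n:d(\operatorname{tail}(e),n)\le3\Delta_e\}.$$
This ball contains all vertices of $\gamma_e$. Call $e$ *sparse* if its ball contains no slack arm and at most $D$ real arcs have both ends in it. Otherwise call $e$ *dense*. Split $H=H_{\rm sp}+H_{\rm de}$ accordingly.

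**Step 2: Packing the sparse edges.** Scan the sparse edges in order of nondecreasing gap. Select $e$ if $\gamma_e$ is vertex-disjoint from the cycles of all previously selected edges. Let $\mathcal I$ be the selected set. Assign each sparse $f$ to some $e\in\mathcal I$ such that $\Delta_e\le\Delta_f$ and $\gamma_e$ meets $\gamma_f$.

At most $D$ edges are assigned to any $e$. To see this, let $f$ have the largest gap among them. For any $f'$ assigned to $e$, both ends of $f'$ are within distance $\Delta_f+\Delta_e+\Delta_{f'}\le3\Delta_f$ of $\operatorname{tail}(f)$. They therefore lie in the ball of the sparse edge $f$. With $\sigma_{\min}^2=\min_{e\in\mathcal J}\sigma_e^2$, we obtain
$$H_{\rm sp}\le\kappa D\sum_{e\in\mathcal I}\frac{\sigma_{\min}^2}{\Delta_e}.$$

Fix an arm $o$, and give each arc $f$ the reduced length
$$r_f=\ell_f+\vec d(o,\operatorname{tail}(f))-\vec d(o,\operatorname{head}(f))\ge0 .$$
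Cycle lengths are unchanged, so Lemma 2 gives $\operatorname{cost}(z)\ge\sum_{f\notin p^*}x_fr_f$.

For $e\in\mathcal I$, the cycle $\gamma_e$ avoids slack arms. Each of its arcs $f$ is thus real, with $\Delta_f\le\Delta_e\le\tau$. Lemma 3 gives $x_f\ge\sigma_{\min}^2/(4\Delta_e^2)$. These cycles are disjoint and $r(\gamma_e)=\Delta_e$, so $\operatorname{cost}(z)\ge\sum_{e\in\mathcal I}\sigma_{\min}^2/(4\Delta_e)$. Therefore
$$H_{\rm sp}\le4\kappa D\operatorname{cost}(z).\tag{3}$$

**Step 3: Covering the dense edges.** Scan the dense edges in order of nondecreasing gap. Select an edge if its ball is disjoint from all previously selected balls. Let $K$ be the number selected.

At most one selected ball contains a slack arm, since such a ball contains every slack arm. Suppose the $i$-th of the other balls has $n_i\ge1$ arms, which hold $m_i$ agents under $p^*$. At most $m_in_i$ real arcs have both ends in it, so $m_in_i>D$. We have $\sum_in_i\le S$, and $\sum_i\sqrt{m_in_i}\le\sqrt{MS}$ by Cauchy–Schwarz. Hence
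$$K\le1+S,\qquad\text{and}\qquad K\le1+\sqrt{MS/D}\ \text{ if }D>0.\tag{4}$$

Assign each dense $f$ to a selected $e$ with $\Delta_e\le\Delta_f$ whose ball meets $\operatorname{Ball}(f)$. The tail and head of $f$ are within $6\Delta_f$ and $7\Delta_f$ of $\operatorname{tail}(e)$, respectively. The resulting classes satisfy the hypothesis of Lemma 4. Together with Lemma 2, this gives
$$H_{\rm de}=4\sum_{e\text{ dense}}\frac{x_ey_e}{\Delta_e}=4\sum_pz_p\sum_{e\in p,\ e\text{ dense}}\frac{y_e}{\Delta_e}\le420\sqrt K\operatorname{cost}(z).\tag{5}$$

**Step 4: Balancing the two bounds.** If $\sqrt S\le(\kappa MS)^{1/5}$, take $D=0$. Otherwise take $D=(\kappa MS)^{1/5}/\kappa$, so that $\sqrt{MS/D}=(\kappa MS)^{2/5}$. In both cases $\kappa D\le\rho$, and (4) gives $K\le1+(\rho-1)^2\le\rho^2$. Adding (3) and (5) yields $H\le424\rho\operatorname{cost}(z)$. Proposition 1 completes the proof. □

**Remark 1.** *Applying Cauchy–Schwarz directly to Lemma 3 gives $\sum_{e\in\gamma\cap\mathcal J}y_e/\Delta_e\le\sum_{e\in\gamma}\sqrt{y_e}\le\sqrt N\,\ell(\gamma)$, and hence $H\le4\sqrt N\,V$. When $M=N$ and $\kappa=O(1)$, Theorem 1 improves this exponent from $1/2$ to $2/5$.*

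The next proposition shows that regret of order $H\log T$ is achievable, up to an additive term, after any safe elimination.

**Proposition 2.** *For every instance and every $\mathcal A\supseteq p^*$,*
$$V_{\mathcal A}\le3H+B\le1272\,\rho\,V+B.$$

In particular, if only a bounded number of arms are full, then $H$ determines $V$ up to a constant factor and the term $B$.

## 4 MATCHING CONSTRUCTION: SHARED EXPLORATION VIA A BRIDGE

We now show that the factor $\rho$ cannot be improved. Throughout this section, $\alpha\ge0$, $M\ge N\ge8$ and $w_m=1/M$. The capacities lie in $\{\lfloor M/N\rfloor,\lceil M/N\rceil\}$ and sum to $M$, so $S=N$.

**Parameters.** Let $s(a)=a^{1-2\alpha}(1-a)$. Given $\kappa_0\ge1$, fix $u,\bar u\in(0,1)$ with $s(u)/s(\bar u)=\kappa_0$. Such means exist because $s(a)\to0$ as $a\to1$. Put
$$\rho_0=\min\{\sqrt N,(\kappa_0MN)^{1/5}\},\qquad K=\big\lfloor\min\{N/4,(\kappa_0MN)^{2/5}\}\big\rfloor\ge2,$$
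$$b=\lfloor N/(4K)\rfloor,\qquad C=\lfloor M/N\rfloor,\qquad Q=Cb^2 .$$

**A Chain of Blocks.** Choose distinct junction arms $o_0,\dots,o_K$. For each block $i=1,\dots,K$, choose two further sets $X_i,Y_i$ of $b$ arms, all disjoint. This uses $K+1+2Kb\le N$ arms.

Fix any matching $p^*$. Designate $C$ agents at each arm of each $X_i$, and give them mean $u$ on their edges in $p^*$. All other edges of $p^*$ have mean $\bar u$. Also designate one agent at each junction and one at each arm of each $Y_i$.

For $\Lambda\ge\sqrt K$ and small $\delta>0$, the designated agents have the following *listed* edges. The mean of each is determined by its length in the exchange graph.

| Type | Agent's arm in $p^*$ | New arm | Length |
|---|---|---|---|
| entry | $o_{i-1}$ | any arm of $X_i$ | $0$ |
| probe | any arm of $X_i$ | any arm of $Y_i$ | $0$ |
| exit | any arm of $Y_i$ | $o_i$ | $0$ |
| return | $o_i$ | $o_{i-1}$ | $\delta$ |
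| bridge | $o_K$ | $o_0$ | $\Lambda\delta$ |

Every remaining edge outside $p^*$ is *poor* and has mean $\min\{u,\bar u\}/2$. Call the resulting matrix $\mu^{\delta,\Lambda}$.

Each block has $Q$ probes. A return edge lets the learner sample one probe at cost $\delta$. The bridge lets it sample one probe in each of the $K$ blocks at total cost $\Lambda\delta$, which saves a factor $\sqrt K$ when $\Lambda=\sqrt K$. The return edges must still be tested, at a fraction of about $1/(\kappa_0Q)$ of the cost $H$. The two costs balance at $\sqrt K\asymp\kappa_0MN/K^2$, which gives the fifth root. The proofs below are in Appendix C.

**Theorem 2** (Tightness and the price of safe elimination). *In the setting of this section, let $\Lambda=\sqrt K$. For all sufficiently small $\delta$, the matrix $\mu^{\delta,\Lambda}$ has the unique optimum $p^*$, and*
$$V\le\frac{9000\,H}{\rho_0},\qquad V_{\mathcal A}\ge\frac H{40},$$
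*where $\mathcal A$ contains every edge except the bridge. As $\delta\to0$, we have $\kappa\to\kappa_0$, $\rho\to1+\rho_0$ and $H\to\infty$, while $B$ stays bounded.*

So the factor $\rho$ is optimal, up to constants, in both Theorem 1 and Proposition 2.

**Remark 2.** *Fix $\alpha\ge1/2$ and $u\le1/2$, and take $\bar u=1/2$, so that $\mu^*_{\min}=u$. Consider all instances with the weights and capacities of this section and means in $[u/2,1/2]$. Since $s$ is decreasing, Theorems 1 and 2 give*
$$\sup\frac HV=\Theta_\alpha\Big(\min\big\{\sqrt N,\ (u^{1-2\alpha}MN)^{1/5}\big\}\Big).$$
*For $M=N$ and $\alpha>1/2$, this is of order $M^{2/5}$ when $u$ is constant, and reaches order $M^{1/2}$ at $u\asymp M^{-1/(4\alpha-2)}$.*

**Optimistic Policies.** Theorem 2 deletes the bridge before learning starts. An optimistic policy keeps it, but stops playing it too early. Let $N_e^t$ and $\bar\mu_e^t$ be the count and empirical mean of $e$ before round $t$. Define
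$$\operatorname{UB}^t(p)=\sup\Big\{F_\alpha(p,\nu):\ \nu\in(0,1)^{M\times N},\ \sum_{e\in p}N_e^t\operatorname{kl}(\bar\mu_e^t,\nu_e)\le\beta\log T\Big\}.$$
A policy is *β-optimistic* if, on every instance, the expected number of rounds with $\operatorname{UB}^t(p^t)<F_\alpha(p^*,\mu)$ is $o(\log T)$. For $\alpha=0$, the algorithm ESCB-1 is 2-optimistic, by Theorem 3 of Combes et al. (2015) and its corollary. Coordinatewise confidence boxes, as used by Anonymous (2026), need not fit in such a ball for constant $\beta$.

**Theorem 3** (The price of optimism). *In the setting of this section, let $\beta\ge1$ and $\Lambda=120\sqrt{\beta K(1+\log(2M))}$. For all sufficiently small $\delta$, every uniformly good β-optimistic policy satisfies, on $\mu^{\delta,\Lambda}$,*
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\ \ge\ \frac H{80}\ \ge\ \frac{c\,\rho_0}{\sqrt{\beta\log M}}\,V,$$
*where $c>0$ is an absolute constant.*

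## 5 CONCLUSION

For independent Bernoulli rewards and a unique optimum, the variance-weighted insertion-gap sum can be improved by at most a factor of order $1+\min\{\sqrt S,(\kappa MS)^{1/5}\}$, and our construction attains this factor. The same factor governs the worst-case cost of deleting suboptimal edges in advance. The results are asymptotic in $T$, and we have not optimized the constants. The policy that attains $V$ is centralized and enumerates matchings. Whether a decentralized policy with few auction calls can obtain the saving remains open.

## REFERENCES

Anonymous. No-regret learning for capacity-constrained α-fair multi-agent bandits. Submitted to *ICLR 2027*, 2026.

Richard Combes, M. Sadegh Talebi, Alexandre Proutiere, and Marc Lelarge. Combinatorial bandits revisited. In *Advances in Neural Information Processing Systems*, 2015.

Lenore J. Cowen and Christopher G. Wagner. Compact roundtrip routing in directed networks. *Journal of Algorithms*, 50(1), 2004.

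Thibaut Cuvelier, Richard Combes, and Eric Gourdin. Asymptotically optimal strategies for combinatorial semi-bandits in polynomial time. In *Algorithmic Learning Theory*, 2021.

Rémy Degenne and Vianney Perchet. Combinatorial semi-bandit with known covariance. In *Advances in Neural Information Processing Systems*, 2016.

Todd L. Graves and Tze Leung Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3), 1997.

Jack Kiefer and Jacob Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

Branislav Kveton, Zheng Wen, Azin Ashkan, and Csaba Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. In *International Conference on Artificial Intelligence and Statistics*, 2015.

Tze Leung Lai and Herbert Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

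Tor Lattimore and Csaba Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *International Conference on Artificial Intelligence and Statistics*, 2017.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Nadav Merlis and Shie Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. In *Conference on Learning Theory*, 2019.

Nadav Merlis and Shie Mannor. Tight lower bounds for combinatorial multi-armed bandits. In *Conference on Learning Theory*, 2020.

M. Sadegh Talebi and Alexandre Proutiere. An optimal algorithm for stochastic matroid bandit optimization. In *International Conference on Autonomous Agents and Multiagent Systems*, 2016.

Andrew Wagenmaker, Julian Katz-Samuels, and Kevin Jamieson. Experimental design for regret minimization in linear bandits. In *International Conference on Artificial Intelligence and Statistics*, 2021.

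Yuxiao Wen, Yanjun Han, and Zhengyuan Zhou. Optimal arm elimination algorithms for combinatorial bandits. arXiv:2510.23992, 2025.

## A OMITTED PROOFS IN SECTION 2

We prove Proposition 1 along the lines of Graves & Lai (1997) and Lattimore & Szepesvári (2017). The argument applies to any retained set, after discarding the edges that lie in none of its matchings. Write $L=\log T$.

**Step 1: Necessity.** Let $z$ be a finite limit point. First let $\nu$ be confusing, with a unique optimum. That optimum differs from $p^*$. For $E=\{N_{p^*}(T)\ge T/2\}$, uniform goodness gives $\mathbb P_\mu(E^c)+\mathbb P_\nu(E)=o(T^{a-1})$ for all $a>0$. The Bretagnolle–Huber inequality and the chain rule (Lattimore & Szepesvári, 2020, Chapters 14–15) give
$$\mathbb P_\mu(E^c)+\mathbb P_\nu(E)\ge\frac12\exp\Big(-\sum_{p\ne p^*}\mathbb E_\mu[N_p(T)]\sum_{e\in p\setminus p^*}\operatorname{kl}(\mu_e,\nu_e)\Big).$$
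Taking logarithms and limits proves (2) for $\nu$.

Every confusing matrix is a limit of such matrices. Indeed, raise one coordinate outside $p^*$ slightly to make $p^*$ strictly suboptimal, and then perturb the coordinates outside $p^*$ generically. This breaks all ties, since distinct matchings have distinct sets $p\setminus p^*$. By continuity, $z$ is sufficient.

If $\liminf\mathbb E[R(T)]/L$ is finite, it equals the cost of some finite limit point, because all gaps are positive. It is therefore at least $V$.

**Step 2: A policy.** The policy has three stages.

1. Play each matching $\lceil\sqrt L\rceil$ times, obtaining empirical means $\tilde\mu$. If $\tilde\mu$ is not an instance, go to stage 3. Otherwise, let $\tilde p$ be its optimum. Let $\mathcal B$ contain the $[0,1]$-valued matrices within $2L^{-1/8}$ of $\tilde\mu$ in every coordinate.
2. Choose integers $n_p\in[\sqrt L,L^2]$, and write $n_e=\sum_{p\ni e}n_p$. Choose them to minimize the regret of these plays under $\tilde\mu$, subject to
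$$\sum_en_e\operatorname{kl}(\xi_e,\nu_e)\ge L+\sqrt L\tag{6}$$
for all $\xi\in\mathcal B$ and all mean matrices $\nu$ for which $\tilde p$ is not the unique optimum. If this is infeasible, go to stage 3. Otherwise play each $p$ exactly $n_p$ times. If the means $\hat\mu$ of these new samples lie in $\mathcal B$, commit to $\tilde p$.
3. If not yet committed, play each matching $\lceil L^2\rceil$ times. Commit to an empirical optimum of these samples.

**Step 3: Errors are negligible.** The policy commits within $O(L^2)$ rounds. By Hoeffding's inequality, stage 3 errs with probability $\exp(-\Omega(L^2))$.

Condition on stage 1, and suppose $\tilde p\ne p^*$. Then (6) applies with $\nu=\mu$. For each $\xi\in\mathcal B$, the binomial Chernoff bound gives
$$\mathbb P(\hat\mu=\xi)\le\exp\Big(-\sum_en_e\operatorname{kl}(\xi_e,\mu_e)\Big)\le\frac{\exp(-\sqrt L)}T.$$
Since $\hat\mu$ takes $L^{O(1)}$ values, wrong commitments contribute $o(1)$ regret.

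With probability $1-\exp(-\Omega(L^{1/4}))$, both $\tilde\mu$ and $\hat\mu$ (if computed) are within $L^{-1/8}$ of $\mu$. The complementary event contributes $o(1)$ regret before commitment.

**Step 4: The cost of stage 2.** On the likely event of Step 3, for large $T$, we have $\tilde p=p^*$, and the estimated gaps are $(1+o(1))\Delta(p)$. If stage 2 is feasible, it commits. Fix a sufficient plan $z$ and $\eta>0$. We claim that, for large $T$, (6) holds for
$$n_{p^*}=\lfloor L^2\rfloor,\qquad n_p=\lceil((1+\eta)z_p+\eta)L\rceil\quad(p\ne p^*).$$

Otherwise there are violating pairs $(\xi,\nu)$ along a sequence $T\to\infty$, with $\xi\to\mu$. Eventually every edge has $n_e\ge\eta L$, so $\operatorname{kl}(\xi_e,\nu_e)\le2/\eta$. Hence a subsequence of the matrices $\nu$ converges to some $\nu^\infty$ with entries in $(0,1)$. The choice of $n_{p^*}$ forces $\nu^\infty=\mu$ on $p^*$, so $\nu^\infty$ is confusing. Dividing the violated inequality by $L$ and taking limits gives $(1+\eta)\sum_{e\notin p^*}x_e\operatorname{kl}(\mu_e,\nu_e^\infty)\le1$. This contradicts (2).

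Thus $\limsup\mathbb E[R(T)]/L\le(1+\eta)\operatorname{cost}(z)+\eta\sum_p\Delta(p)$. Let $\eta\to0$ and take the infimum over $z$. Since $V<\infty$ by Appendix B.3, the policy is uniformly good, and Step 1 gives the matching lower limit. □

## B OMITTED PROOFS IN SECTION 3

### B.1 Proofs of Lemmas 1–3

*Proof of Lemma 1.* Put $\bar\alpha=\max\{1,\alpha\}$ and $h=ga^\alpha/w_m\le a(1-a)/(4\bar\alpha)$. We use
$$\frac{h^2}{a(1-a)}=\frac{g^2}{\sigma_e^2(a)},\qquad \operatorname{kl}(a,a')=\int_a^{a'}\frac{t-a}{t(1-t)}\,dt .$$
For part 1, take $a'=a+2h$. Its gain is at least
$$2hw_m(a+2h)^{-\alpha}\ge2g\Big(1+\frac1{2\bar\alpha}\Big)^{-\alpha}\ge2g\exp(-1/2)\ge g.$$
On $[a,a+2h]$ we have $t(1-t)\ge a(1-a)/2$, which gives the KL bound.

For part 2, monotonicity and concavity of $v_e$ force $a'\ge a+h$. On $[a,a+h]$ we have $t(1-t)\le\frac54a(1-a)$. So $\operatorname{kl}(a,a')\ge\frac25g^2/\sigma_e^2(a)$. □

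*Proof of Lemma 2.* A simple cycle leaves each arm at most once, so it moves each agent at most once. The load of an arm rises by at most one. It rises only if the cycle leaves the arm by a dummy arc, in which case the arm is slack. The result is therefore a matching, and its gap is the sum of the arc lengths.

Conversely, consider the real arcs $p\setminus p^*$. At each arm, in-degree minus out-degree is the change in load, which is positive only at slack arms. Add copies of dummy arcs from arms that gain load to arms that lose load, until all degrees balance. The resulting multigraph decomposes into simple cycles. Neither direction uses the optimality of $p^*$. □

*Proof of Lemma 3.* For $e\in\mathcal J$, raise only $\mu_e$, using Lemma 1 with $g=\Delta_e$. The result is confusing, so (2) gives $4x_e\Delta_e^2/\sigma_e^2\ge1$. Thus $x_e>0$ and $y_e\le\Delta_e^2$.

Suppose a simple cycle $\gamma$ has $y(\gamma)>\ell(\gamma)^2$. It contains a close edge, so $\ell(\gamma)>0$. For $e\in\gamma\cap\mathcal J$, set
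$$g_e=\frac{\ell(\gamma)y_e}{y(\gamma)}\le\frac{y_e}{\ell(\gamma)}\le\frac{\Delta_e^2}{\ell(\gamma)}\le\Delta_e\le\tau .$$
Raise each of these edges by Lemma 1 with $g=g_e$. The gains total at least $\ell(\gamma)$, so the result is confusing. But the left side of (2) is at most $\sum_eg_e^2/y_e=\ell(\gamma)^2/y(\gamma)<1$, a contradiction.

A closed walk decomposes into simple cycles of lengths $\ell_i\ge0$. Since $\sum_i\ell_i^2\le(\sum_i\ell_i)^2$, the bound extends to closed walks. □

### B.2 Proof of Lemma 4

Set $y$ to zero outside $\mathcal D$, which preserves the inequalities of Lemma 3. Let $\Phi_e=y_e/\Delta_e$ on $\mathcal D$ and $\Phi_e=0$ elsewhere. Let $\gamma$ maximize $\Phi(\gamma)/\ell(\gamma)$ over simple cycles of positive length, and call the maximum $\theta$. We may assume $\theta>0$. Cycles of length zero have no real arcs, so $\Phi(W)\le\theta\ell(W)$ for every closed walk $W$.

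**Step 1: Closing a part of the extremal cycle.** List the arcs of $\gamma$ from an arbitrary starting vertex. A *run* is a nonempty block of consecutive arcs in this list. For a run $P$ from $n$ to $n'$, write $d_P=d(n,n')$, and let $P^c$ be the rest of $\gamma$.

Closing $P^c$ with a shortest walk from $n$ to $n'$ gives $\Phi(P^c)\le\theta(\ell(P^c)+\vec d(n,n'))$. Subtracting this from $\Phi(\gamma)=\theta\ell(\gamma)$ gives
$$\ell(P)\le\Phi(P)/\theta+\vec d(n,n').$$
Now close $P$ with a shortest walk from $n'$ to $n$ and apply Lemma 3. We obtain
$$\sqrt{y(P)}\le\Phi(P)/\theta+d_P\qquad\text{for every run }P.\tag{7}$$

**Step 2: A minimal run.** Among the runs with $\Phi(P)>0$ and $d_P\le\Phi(P)/\theta$, choose $P$ with the fewest arcs. Such a run exists, since $\gamma$ itself qualifies. By (7),
$$\sqrt{y(P)}\le2\Phi(P)/\theta.\tag{8}$$
Every proper subrun $P'$ of $P$ has $\Phi(P')=0$ or $\Phi(P')/\theta<d_{P'}$. In either case, $y(P')\le4d_{P'}^2$.

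**Step 3: The mass at each scale.** Fix $t>0$ and one class. Let $e_1,\dots,e_k$ be the arcs of $P$ in this class with gap at most $t$, in order. The first, if present, has $y_{e_1}\le t^2$. If $k\ge2$, the run $P'$ from $e_2$ to $e_k$ is a proper subrun with $d_{P'}\le13t$, so $y(P')\le676t^2$. Summing over the classes gives
$$Y(t):=\sum_{e\in P\cap\mathcal D:\ \Delta_e\le t}y_e\le\min\{677Kt^2,\ y(P)\}.$$

**Step 4: Summing over scales.** Since $1/\Delta_e=\int_{\Delta_e}^\infty t^{-2}dt$,
$$\Phi(P)=\int_0^\infty\frac{Y(t)}{t^2}\,dt\le\int_0^\infty\min\Big\{677K,\frac{y(P)}{t^2}\Big\}dt=2\sqrt{677K\,y(P)}.$$
Combining this with (8) gives $\theta\le4\sqrt{677K}\le105\sqrt K$. □

### B.3 Proof of Proposition 2

**Lemma 5** (A sufficient condition). *A plan is sufficient if every available matching $p\ne p^*$ satisfies*
$$x_e\ge\frac{3\sigma_e^2}{\tau^2}\ \text{ for all }e\in p\setminus p^*,\qquad \sum_{e\in p\setminus p^*}\frac{3\sigma_e^2}{x_e}\le\Delta(p)^2.$$

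*Proof.* Let $\nu$ be confusing, with witness $p$. For $e\in p\setminus p^*$, let $g_e$ be the positive part of $v_e(\nu_e)-v_e(\mu_e)$. Then $\sum_eg_e\ge\Delta(p)$. If some $g_e\ge\tau$, Lemma 1 gives $x_e\operatorname{kl}(\mu_e,\nu_e)\ge1$. Otherwise, Lemma 1 and Cauchy–Schwarz give
$$\sum_ex_e\operatorname{kl}(\mu_e,\nu_e)\ge\sum_e\frac{x_eg_e^2}{3\sigma_e^2}\ge\frac{(\sum_eg_e)^2}{\sum_e3\sigma_e^2/x_e}\ge1.\qquad\square$$

To prove the proposition, we use a logarithmic design in the manner of Kiefer & Wolfowitz (1960). Consider the edges outside $p^*$ that occur in some matching within $\mathcal A$. If there are none, then $V_{\mathcal A}=0$. Otherwise put $a_e=3\sigma_e^2/\Delta_e$ for these edges, and minimize
$$\operatorname{cost}(z)-\sum_ea_e\log x_e$$
over plans within $\mathcal A$. The sublevel sets are compact, so a minimizer exists. Its first-order conditions are
$$\sum_{e\in p\setminus p^*}\frac{a_e}{x_e}\le\Delta(p),\qquad\text{with equality if }z_p>0 .$$
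Since $\Delta_e\le\Delta(p)$ for $e\in p\setminus p^*$, the second condition of Lemma 5 holds. Multiplying by $z_p$ and summing over $p$ gives
$$\operatorname{cost}(z)=\sum_ea_e\le3H+\frac3\tau\sum_e\sigma_e^2 .$$
For each edge under consideration, add rate $3\sigma_e^2/\tau^2$ to one available matching containing it. The plan is now sufficient and costs at most $3H+B$. The second inequality of the proposition follows from Theorem 1. □

## C OMITTED PROOFS IN SECTION 4

### C.1 Properties of the Construction

Using $\lfloor a\rfloor\ge a/2$ for $a\ge1$, and $K^{5/2}\le\kappa_0MN$, we have
$$K\ge\frac{\rho_0^2}8,\qquad KQ\ge KCb\ge\frac M{16},\qquad \kappa_0Q\ge\frac{\kappa_0MN}{128K^2}\ge\frac{\sqrt K}{128}.\tag{9}$$
There are $KQ+2Kb+K+1\le5KQ$ listed edges. Put $\sigma^2=s(u)/M^2$, which is the value of $\sigma_e^2$ on a probe, and let
$$H_0=KQ\sigma^2/\delta .$$

As $\delta\to0$, all means converge to points of $(0,1)$. So $\tau$ stays bounded away from zero and $B$ stays bounded. We take $\delta$ small enough that:

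- $\max\{M,\Lambda\}\,\delta\le\tau$;
- $\sigma_e^2\le2\sigma^2$ on all listed edges and on $p^*$;
- $\sigma_e^2\le2\sigma^2/\kappa_0$ on return edges.

**Cycles.** There are no dummy arcs, and all lengths are nonnegative. A poor arc has length greater than $\tau$. Indeed, its agent's mean in $p^*$ is at least twice the poor mean, while by Lemma 1 a factor of $3/2$ already gains $\tau$.

A simple cycle without poor arcs has one of two forms:

- a *short* cycle consists of an entry, a probe, an exit and the return of one block, and has length $\delta$;
- a *long* cycle takes an entry, a probe and an exit in every block and then the bridge, and has length $\Lambda\delta$.

To verify this, suppose the cycle uses the return $o_i\to o_{i-1}$. It must then leave the set $\{o_0,\dots,o_{i-1}\}\cup\bigcup_{j\le i}(X_j\cup Y_j)$, and only the exits of block $i$ do so. The set $Y_i$ is entered only from $X_i$, and $X_i$ only from $o_{i-1}$. Hence the cycle is short. A cycle without returns must use the bridge, since the zero-length arcs are acyclic, and it is then long.

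By Lemma 2, $p^*$ is the unique optimum. The bridge has gap $\Lambda\delta$, and all other listed edges have gap $\delta$. The close edges are exactly the listed edges. It follows that $\kappa\to\kappa_0$ as $\delta\to0$, and that
$$H_0\le H\le10H_0.\tag{10}$$

**Lemma 6** (Exploring through the bridge). *For fixed $\Lambda\ge\sqrt K$ and sufficiently small $\delta$, we have $V\le3100\,H_0\Lambda/K$.*

*Proof.* Identify each cycle with its matching. Form a plan from three parts.

1. Spread total rate $24Q\sigma^2/\delta^2$ uniformly over the $Q^K$ long cycles.
2. Give rate $24\sigma^2/(\kappa_0\delta^2)$ to one short cycle in each block.
3. For each $e\notin p^*$, add rate $3N\sigma_e^2/\tau^2$ to one matching containing $e$.

Part 1 samples every entry, probe and exit, and the bridge, at rate at least $24\sigma^2/\delta^2$. With part 2, every listed edge therefore has $3\sigma_e^2/x_e\le\delta^2/4$. The sum of these quantities is at most $\delta^2$ on a short cycle. On a long cycle it is at most $(3K+1)\delta^2/4\le\Lambda^2\delta^2$.

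Any other simple cycle has length greater than $\tau$ and at most $N$ arcs. Part 3 bounds its sum by $\tau^2$. Thus $\sum_{e\in\gamma}3\sigma_e^2/x_e\le\ell(\gamma)^2$ for every simple cycle $\gamma$. By Lemma 2, the second condition of Lemma 5 holds for every matching. Part 3 also gives the first condition, so the plan is sufficient.

By (9), its cost is at most
$$24H_0\Big(\frac\Lambda K+\frac1{\kappa_0Q}\Big)+NB\le3096\,\frac{H_0\Lambda}K+NB .$$
Since $H_0\to\infty$ and $B$ stays bounded, the claim follows. □

Call $p$ a *bridge matching* if it contains the bridge and no poor edge. Let $z_{\rm br}$ be the total rate that a plan gives to bridge matchings.

**Lemma 7** (The bridge is necessary). *With or without deletion of the bridge, every sufficient plan satisfies*
$$\operatorname{cost}(z)\ge H_0/4-K\delta\,z_{\rm br}.$$

*Proof.* Each probe lies on a short cycle, which is available in both problems. Raising that probe by Lemma 1 with $g=\delta$ is therefore confusing. Hence each of the $KQ$ probes has $x_e\ge\sigma^2/(4\delta^2)$.

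Let $k(p)$ count the probes in $p$. If $p$ has a poor edge, then $\Delta(p)>\tau\ge\delta k(p)$. Otherwise, $p\setminus p^*$ decomposes into short cycles and at most one long cycle. A short cycle has one probe, and a long cycle has $K$. In all cases,
$$\Delta(p)\ge\delta k(p)-K\delta\,\mathbf 1\{p\text{ is a bridge matching}\}.$$
Multiply by $z_p$, sum over $p$, and use $\sum_pz_pk(p)\ge KQ\sigma^2/(4\delta^2)$. □

### C.2 Proof of Theorem 2

With $\Lambda=\sqrt K$, Lemma 6, (9) and (10) give $V\le3100H/\sqrt K\le9000H/\rho_0$. After deletion of the bridge, $z_{\rm br}=0$. Lemma 7 and (10) then give $V_{\mathcal A}\ge H_0/4\ge H/40$. The remaining claims follow from Appendix C.1. □

### C.3 Proof of Theorem 3

**Step 1: Regular rounds.** Choose $\eta>0$, independent of $T$, as follows. For every non-poor edge $e$, each $a$ with $|a-\mu_e|\le\eta$ lies in $(0,1)$ and satisfies
$$|v_e(a)-v_e(\mu_e)|\le\frac{\Lambda\delta}{4M},\qquad \sigma_e^2(a)\le3\sigma^2,\qquad \tau_e(a)\ge\frac\tau2 .$$
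Call round $t$ *regular* if $\operatorname{UB}^t(p^t)\ge F_\alpha(p^*,\mu)$ and every $e\in p^t$ has $N_e^t\ge1$ and $|\bar\mu_e^t-\mu_e|\le\eta$.

Each edge is played at most once at each value of its count. By Hoeffding's inequality and β-optimism, the expected number of irregular rounds is at most
$$MN\Big(1+\sum_{j\ge1}2\exp(-2j\eta^2)\Big)+o(\log T)=o(\log T).$$

**Step 2: Bridge plays require small counts.** Suppose a bridge matching $p$ is played in a regular round. Choose $\nu$ in the set defining $\operatorname{UB}^t(p)$ with $F_\alpha(p,\nu)\ge F_\alpha(p^*,\mu)-\Lambda\delta/4$. Since $\Delta(p)\ge\Lambda\delta$,
$$\sum_{e\in p}\big(v_e(\nu_e)-v_e(\bar\mu_e^t)\big)\ge\Lambda\delta/2 .$$
Choose numbers $g_e\ge0$ with sum $\Lambda\delta/2$, each at most the positive part of the corresponding summand. Then $g_e\le\tau/2\le\tau_e(\bar\mu_e^t)$. Lemma 1 and Cauchy–Schwarz give
$$\beta\log T\ge\sum_{e\in p}\frac{N_e^tg_e^2}{9\sigma^2}\ge\frac{\Lambda^2\delta^2}{36\sigma^2\sum_{e\in p}1/N_e^t}.$$
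Equivalently, $\sum_{e\in p}n_0/N_e^t\ge1$, where $n_0=36\beta\sigma^2\log T/(\Lambda\delta)^2$.

**Step 3: Counting bridge plays.** Define
$$\psi(j)=\min\{1,n_0/j\}\,\mathbf 1\{j\le2Mn_0\}.$$
Edges with count above $2Mn_0$ contribute at most $1/2$ to the last sum of Step 2. So each regular bridge play has $\sum_{e\in p}\psi(N_e^t)\ge1/2$. Since $\psi$ is nonincreasing, a single edge contributes in total at most
$$\sum_{j\ge1}\psi(j)\le\int_0^\infty\psi(j)\,dj=n_0(1+\log(2M)).$$
By (9), there are at most $M+5KQ\le21KQ$ non-poor edges. The number of regular bridge plays is therefore at most
$$42KQ\,n_0(1+\log(2M))=\frac{1512}{14400}\cdot\frac{Q\sigma^2\log T}{\delta^2}\le\frac{Q\sigma^2\log T}{8\delta^2}.$$

**Step 4: Combining the bounds.** We may assume that $\liminf\mathbb E[R(T)]/\log T$ is finite. It is then the cost of a limit plan $z$, which is sufficient by Proposition 1. Steps 1 and 3 give $z_{\rm br}\le Q\sigma^2/(8\delta^2)$. By Lemma 7 and (10),
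$$\operatorname{cost}(z)\ge H_0/8\ge H/80 .$$
Finally, Lemma 6, (9) and (10) give $V\le3100H\Lambda/K=O\big(H\sqrt{\beta\log M}/\rho_0\big)$, with an absolute constant. □
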